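# Mini-Batch Normalization Cannot Remove Pathological Sharpness in Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest eigenvalue of the Fisher information matrix (FIM) of a wide random network typically grows in proportion to the width $M$. Karakida, Akaho and Amari showed that batch normalization in the last layer suppresses this growth when the sample size $T$ is proportional to $M$. They computed the normalizing statistics from the whole sample. We determine how much of the benefit survives when the statistics come from mini-batches of a fixed size $B\ge3$. The largest eigenvalue is then of order $M^{2/(B-1)}$, with an explicit Fréchet limit. Removing the polynomial growth takes $T\ge M^{(B-1)/(B-3)-o(1)}$ samples and is impossible for $B=3$. The exponent cannot be improved by changing the network or the data. We prove a matching lower bound for arbitrary hidden features, assuming only a Gaussian readout and non-degenerate mini-batches. In random networks, no other scale-invariant normalization improves it either. In contrast, averaging over all possible mini-batches removes the polynomial growth exactly when $B\ge4$.

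## 1 Introduction

Batch normalization [4] allows deep neural networks (DNNs) to be trained with large learning rates. One way to explain this is through the FIM, whose eigenvalues measure how sensitive the outputs are to the parameters. In a wide random DNN, the largest eigenvalue $\lambda_{\max}$ is typically of order $M$ [2]. Karakida, Akaho and Amari [1] called this *pathological sharpness*.

They found that normalizing only the last layer gives $\lambda_{\max}=O(\sqrt M)$ when $T\asymp M$, and their experiments suggested a width-independent value. They attributed the gain to mean subtraction, with variance normalization contributing a constant factor.

Their analysis explicitly sets aside the division of the samples into mini-batches. That division is present in practice even when a gradient step uses many samples, because ghost normalization and distributed training compute the statistics within small groups [5, 6].

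Here we show that the division changes the answer. Some mini-batch happens to have nearly equal outputs, and dividing by its standard deviation creates a sharp direction. One might hope to design features that make such coincidences unlikely. We prove that this cannot succeed (Theorem 3.1). We then obtain the exact statistics of the largest eigenvalues in the model of [1], which show that the exponent in the lower bound is optimal (Theorem 3.2). Finally, we identify modifications that restore the alleviation (Theorem 3.3) and show that switching to another scale-invariant rule does not (Theorem 4.1). None of the proofs uses the gradient independence assumption.

## 2 Preliminaries

### 2.1 Network and mini-batches

Except in Theorem 3.1, we use the random DNN of [1], with fixed depth $L\ge2$:
$$u^l(t)=W^lh^{l-1}(t)+b^l,\qquad h^l(t)=\phi(u^l(t)),\qquad t=1,\dots,T.$$
The widths are $M_l=\alpha_lM$ for $0\le l<L$. The inputs $h^0(t)\sim\mathcal N(0,I)$, weights $W^l_{ik}\sim\mathcal N(0,\sigma_w^2/M_{l-1})$ and biases $b_i^l\sim\mathcal N(0,\sigma_b^2)$ are independent. The activation $\phi$ is Lipschitz and non-constant.

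We take one output unit. With any fixed number of outputs, the FIM is a sum of one-output FIMs, so the growth exponents for batch normalization are the same.

Divide the samples into $N=T/B$ mini-batches $\mathcal B_1,\dots,\mathcal B_N$, and put $d=B-1$. Let $U_j=(u^L(t))_{t\in\mathcal B_j}$ and $G=I-\mathbf 1\mathbf 1^\top/B$. The normalized outputs are
$$(f(t))_{t\in\mathcal B_j}=V_j/\sigma_j,\qquad V_j=GU_j,\qquad \sigma_j^2=|V_j|^2/B.\tag{1}$$
As in [1], no constant is added to the variance. We assume $B\ge3$ in (1), because the outputs are locally constant when $B=2$.

### 2.2 Order parameters

We use the standard order parameters [1, 19]. Start from $\hat q_t^0=1$ and $\hat q_{st}^0=0$, and set
$$q_t^l=\sigma_w^2\hat q_t^{l-1}+\sigma_b^2,\qquad q_{st}^l=\sigma_w^2\hat q_{st}^{l-1}+\sigma_b^2,\qquad v_l=q_t^l-q_{st}^l.$$
Let $X,X'$ be centered jointly Gaussian variables with variance $q_t^l$ and covariance $q_{st}^l$. Then
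$$\hat q_t^l=\mathbb E\phi(X)^2,\qquad \hat q_{st}^l=\mathbb E\phi(X)\phi(X'),$$
$$\tilde q_t^l=\sigma_w^2\tilde q_t^{l+1}\mathbb E\phi'(X)^2,\qquad \tilde q_{st}^l=\sigma_w^2\tilde q_{st}^{l+1}\mathbb E\phi'(X)\phi'(X'),$$
with $\tilde q_t^L=\tilde q_{st}^L=1$. Define
$$\Theta_1=\sum_{l=1}^L\alpha_{l-1}\tilde q_t^l\hat q_t^{l-1},\qquad \Theta_2=\sum_{l=1}^L\alpha_{l-1}\tilde q_{st}^l\hat q_{st}^{l-1},\qquad\Theta=\Theta_1-\Theta_2.$$
In the notation of [1], $\Theta_i=\alpha\kappa_i$. Since $\phi$ is non-constant, all $v_l$ and $\Theta$ are positive.

### 2.3 Sharpness of the FIM

Let $J_j$ be the matrix with rows $\nabla_\theta u^L(t)$, $t\in\mathcal B_j$, where $\theta$ collects all weights and biases. Differentiating (1) gives
$$F=\frac1T\sum_t\nabla_\theta f(t)\nabla_\theta f(t)^\top=\frac1T\sum_j\frac{J_j^\top Q_jJ_j}{\sigma_j^2},\qquad Q_j=G-\frac{V_jV_j^\top}{|V_j|^2}.\tag{2}$$
Each $Q_j$ is a projector of rank $B-2$. The bound $\lambda_{\max}=O(\sqrt M)$ of [1] concerns $B=T\asymp M$.

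We write $X\le M^{o(1)}Y$ if $\Pr(X\le M^\epsilon Y)\to1$ for every $\epsilon>0$. We write $X=\Omega_P(Y)$ if $Y/X$ is bounded in probability as $M\to\infty$.

## 3 Pathological sharpness under mini-batch normalization

### 3.1 A lower bound for arbitrary hidden layers

Call a mini-batch *$\gamma$-conditioned* if its centered features in the last hidden layer have $B-1$ non-zero singular values, the smallest being at least $\gamma$ times the largest.

**Theorem 3.1.** *Let the features $h^{L-1}(1),\dots,h^{L-1}(T)$ be arbitrary fixed vectors, not all equal within any mini-batch. Suppose that at least half of the mini-batches are $\gamma$-conditioned. Draw the readout weights independently from $\mathcal N(0,\sigma_w^2/M_{L-1})$. For $B\ge4$ and $0<\varepsilon<1$,*
$$\Pr\left(\lambda_{\max}\le\varepsilon\,\frac{\gamma^2M_{L-1}}{\sigma_w^2}\,N^{-\frac{B-3}{B-1}}\right)\le C_B\,\varepsilon^{1/8},$$
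*where $C_B$ depends only on $B$. For $B=3$, the same holds with the power of $N$ replaced by $(\log 2N)^{-6}$.*

The proof is in Supplementary Material A. The bound is non-asymptotic. The features may come from convolutions, attention, normalized hidden layers or a pre-trained network, applied to any data. Some non-degeneracy is needed, since a mini-batch with collinear features contributes nothing to the readout block of $F$.

The difficulty is that the variances $\sigma_j^2$ may be strongly dependent. For example, identical mini-batches produce no unusually small variance. However, dependence requires the feature subspaces of different mini-batches to overlap, and overlapping subspaces add up in the FIM. The proof makes this trade-off quantitative at every scale of the variance.

### 3.2 Largest eigenvalues in wide random networks

**Theorem 3.2.** *Consider the random DNN with fixed $B\ge3$ and $\log T/\log M\to\tau\in(0,\infty)$. Put $\beta=1-\tau(B-3)/(B-1)$.*

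*(i) In probability, $\log\lambda_{\max}/\log M\to\max\{\beta,0\}$.*

*(ii) Suppose $\beta>0$, and let*
$$\Lambda_M=\frac{\Theta}{2v_L\,\Gamma(1+d/2)^{2/d}}\,MN^{2/d-1}.$$
*Let $E_1<E_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Any fixed number of the largest eigenvalues of $F/\Lambda_M$ converge jointly in law to the initial terms of $E_1^{-2/d},E_2^{-2/d},\dots$, with each term repeated $B-2$ times. In particular, for $x>0$,*
$$\Pr(\lambda_{\max}\le x\Lambda_M)\to\exp\big(-x^{-(B-1)/2}\big).$$

The proof is in Supplementary Materials B and C.1. Each group of $B-2$ eigenvalues comes from a single mini-batch. Some cases are as follows.

| $B$ | Order of $\lambda_{\max}$ when $T\asymp M$ | Condition for $\lambda_{\max}=M^{o(1)}$ |
|---|---|---|
| 3 | $M$ | never |
| 4 | $M^{2/3}$ | $\tau\ge3$ |
| 5 | $M^{1/2}$ | $\tau\ge2$ |
| 9 | $M^{1/4}$ | $\tau\ge4/3$ |

Thus the $\sqrt M$ bound of [1] extends to mini-batches exactly when $B\ge5$. A width-independent bound at $T\asymp M$ holds for no fixed $B\ge3$.

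### 3.3 Modifications that restore the alleviation

Let $F_{\rm av}$ be the average of (2) over all divisions of the samples into mini-batches of size $B$. It corresponds to the expected loss under random reshuffling.

**Theorem 3.3.** *Consider the random DNN with $T\asymp M$.*

*(i) If the division by $\sigma_j$ is omitted, or if $\sigma_j^2$ is replaced by $\sigma_j^2+\varepsilon_0$ with fixed $\varepsilon_0>0$, then $\lambda_{\max}\le M^{o(1)}$ for every $B\ge2$.*

*(ii) Under (1), if $B\to\infty$ at any rate, then $\lambda_{\max}\le M^{o(1)}$.*

*(iii) For fixed $B\ge4$, $\|F_{\rm av}\|\le M^{o(1)}$. For $B=3$, $\|F_{\rm av}\|=\Omega_P(M)$.*

The proof is in Supplementary Material C.2. Mean subtraction works even on pairs of samples, so the obstruction comes entirely from variance normalization.

The constant in (i) takes effect only when it is comparable to the smallest variance, which is of order $N^{-2/d}$. For $v_L=1$, $B=4$ and $\varepsilon_0=10^{-5}$, this requires about $10^7$ mini-batches.

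### 3.4 Consequence for gradient descent

Take ReLU or a twice differentiable activation, and generate labels with the normalized network itself. Its parameter is then a global minimum of the squared loss, and the Hessian there is $F$. Linear stability of gradient descent at this minimum requires a learning rate $\eta\le2/\lambda_{\max}$.

For $T\asymp M$, the largest such rate is therefore of order $M^{-2/(B-1)}$. It also fails to concentrate, so different random draws require different rates even at large width.

## 4 Pathological sharpness under other normalization rules

One could replace the standard deviation by a more robust statistic, or omit the centering. To cover such choices, replace (1) by $(f(t))_{t\in\mathcal B_j}=\mathcal R(U_j)$ for a map $\mathcal R:\mathbb R^B\to\mathbb R^B$.

**Theorem 4.1.** *Suppose that $\mathcal R(cU)=\mathcal R(U)$ for all $c>0$. Suppose also that $\mathcal R$ is in $W^{1,1}_{\rm loc}$, is differentiable almost everywhere, and is not almost everywhere constant. For a random DNN with $\Theta_2>0$, fixed $B\ge3$ and $\log T/\log M\to\tau\in(0,\infty)$,*
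$$\lambda_{\max}=\Omega_P\big(MN^{-(B-3)/(B-1)}\big).$$
*If $\mathcal R$ is not invariant under common shifts of its arguments, up to null sets, then $\lambda_{\max}=\Omega_P(M)$.*

The proof is in Supplementary Material D. The condition $\Theta_2>0$ is the non-centered case of [1]. At $T\asymp M$, ordinary batch normalization thus has the best exponent among these rules.

## 5 Related work

**FIM of wide networks.** The closest work is [1], whose $O(\sqrt M)$ bound is restated in [3]. We take from [1] the model and the idea of obtaining lower bounds from the readout block. Fan and Wang [10] proved spectral limits and norm bounds for tangent kernels at $T\asymp M$, for smooth centered activations. These works do not treat normalization by many separate sample variances.

**Small mini-batches.** The deterioration of batch normalization at small batch sizes is well documented [7]. The gradient growth rates of Yang et al. [8] contain a factor $1/(B-3)$, reflecting the divergence of the mean inverse variance at $B=3$. Our obstruction concerns extremes across mini-batches and persists for every fixed $B$. Wu, Yun and Sra [9] showed that a single shuffle and repeated reshuffling lead to different objectives and stability properties. Soleymani et al. [13] constructed normalized networks whose sensitivity is exponential in depth. Our bounds concern width and hold for typical readouts.

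**Techniques.** Poisson limits caused by a few large entries are familiar from heavy-tailed random matrices [11, 12], and our separation of heavy and light mini-batches follows that pattern. We also use Gaussian conditioning as in [14, 15], and three inequalities stated where they are needed [16–18].

## 6 Discussion

At $T\asymp M$, scale invariance on mini-batches of fixed size forces $\lambda_{\max}$ to be at least of order $M^{2/(B-1)}$. The exponent is small for large mini-batches but substantial when only a few samples share their statistics.

Our results concern a random readout. Training may enlarge the smallest variances, and we prove no lower bound on training time. It also remains open whether the logarithm in Theorem 3.1 can be removed for $B=3$, and what the best exponent is for badly conditioned mini-batches.

# Supplementary Materials

## A Lower bound for arbitrary features

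In this section, constants depend only on $d$.

### A.1 Reduction to subspaces

Let $P_1,\dots,P_N$ be orthogonal projectors of rank $d\ge2$, and let $w$ be a standard Gaussian vector. Put $r_j=|P_jw|$ and
$$\Psi(w)=\max_{|x|=1}\sum_j\frac{\operatorname{dist}(P_jx,\mathbb RP_jw)^2}{r_j^2}.$$

**Proposition A.1.** *For $d\ge3$ and $0<\varepsilon<1$, $\Pr(\Psi\le\varepsilon N^{2/d})\le C\varepsilon^{1/8}$. For $d=2$, the same holds with $N^{2/d}$ replaced by $N/(\log2N)^6$.*

To deduce Theorem 3.1, let the rows of $A_j$ be the centered features of $\mathcal B_j$, and write $W^L=\sigma_ww^\top/\sqrt{M_{L-1}}$. By (2), the readout block $F_L$ of $F$ satisfies
$$x^\top F_Lx=\frac{M_{L-1}}{\sigma_w^2N}\sum_j\frac{\operatorname{dist}(A_jx,\mathbb RA_jw)^2}{|A_jw|^2}.$$
Keep only the $\gamma$-conditioned mini-batches, and let $P_j$ project onto the row space of $A_j$. Each retained term is at least $\gamma^2$ times the corresponding term of $\Psi$. Hence $\lambda_{\max}\ge\gamma^2M_{L-1}\Psi/(\sigma_w^2N)$. Applying the proposition to the retained projectors proves the theorem.

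### A.2 Overlap at a given scale

For $s\ge1$, define
$$\Phi_s(w)=\Big\|\sum_j\frac{P_j}{(1+sr_j^2)^2}\Big\|.$$
This measures the overlap of the subspaces with $r_j\lesssim s^{-1/2}$, and it decreases in $s$. Unlike $\Psi$, it includes the radial directions $P_jw$. The next lemma shows that these directions rarely hide a large overlap.

**Lemma A.2.** *For $\Lambda,K>0$ and $s\ge1$, the event $\mathcal V=\{\Psi\le\Lambda,\ \Phi_s>K\Lambda/s\}$ has probability at most $CK^{-1/4}$.*

*Proof.* Let $w'=\sqrt{1-1/s}\,w+z/\sqrt s$, where $z$ is an independent standard Gaussian vector.

Fix $w\in\mathcal V$. Choose a unit vector $x$ such that the numbers $p_j=|P_jx|^2/(1+sr_j^2)^2$ sum to more than $K\Lambda/s$. Discard the indices with $p_j=0$.

The vector $y_j=\sqrt sP_jw'$ is Gaussian, with identity covariance on the range of $P_j$ and mean of norm at most $\sqrt s\,r_j$. Let $y_j^\perp$ be its component orthogonal to $P_jx$. Testing $\Psi(w')$ with $x$ gives
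$$\Psi(w')\ge s\sum_jp_jY_j,\qquad Y_j=(1+sr_j^2)^2\frac{|y_j^\perp|^2}{|y_j|^4}.$$
Since $y_j^\perp$ has a coordinate of unit variance, $\mathbb E_z|y_j^\perp|^{-3/4}\le C$. Hölder's inequality gives
$$\mathbb E_zY_j^{-1/4}\le(1+sr_j^2)^{-1/2}\big(\mathbb E_z|y_j|^3\big)^{1/3}\big(\mathbb E_z|y_j^\perp|^{-3/4}\big)^{2/3}\le C.$$
By convexity, the weighted mean $\bar Y=\sum p_jY_j/\sum p_j$ satisfies the same bound. If $w'\in\mathcal V$, then $\bar Y<1/K$. Markov's inequality therefore gives
$$\Pr(w\in\mathcal V,\ w'\in\mathcal V)\le CK^{-1/4}\Pr(\mathcal V).$$

The vectors $w,w'$ have non-negative correlation, so they can be realized as conditionally i.i.d. given a common Gaussian component. By Jensen's inequality, the left side is at least $\Pr(\mathcal V)^2$. ∎

### A.3 Counting small projections

Define
$$\psi_{j,s}=s^{d/2}e^{-(s-1)r_j^2/2},\qquad\bar\psi_s=\frac1N\sum_j\psi_{j,s}.$$
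Each $\psi_{j,s}$ is a probability density with respect to the law of $w$, and under it $sr_j^2\sim\chi_d^2$. Thus $\bar\psi_s$ is a normalized count of the small projections, and $\bar\psi_1=1$. This count changes slowly with $s$ wherever the overlap is small.

**Lemma A.3.** *For $m>0$ and $s\ge1$,*
$$\big\|\mathbf 1_{\{\Phi_s\le m\}}\,s\,\partial_s\bar\psi_s\big\|_{L^2}\le C\big(ms^{d/2}/N\big)^{1/2}.$$

*Proof.* For a vector field $a$, write $\nabla^*a=w\cdot a-\operatorname{div}a$. We use the Gaussian divergence inequality [16, Section 1.3], valid for fields in the Gaussian Sobolev space $W^{1,2}$:
$$\mathbb E(\nabla^*a)^2\le\mathbb E|a|^2+\mathbb E\|\nabla a\|_F^2.$$

Take $a=\sum_j\psi_{j,s}P_jw$. Direct differentiation gives
$$\nabla^*a=\sum_j\psi_{j,s}(sr_j^2-d)=-2Ns\,\partial_s\bar\psi_s,$$
$$\nabla a=\sum_j\psi_{j,s}\big(P_j-(s-1)P_jww^\top P_j\big).$$
For vectors or matrices satisfying $X_j=P_jX_j$, the Cauchy–Schwarz inequality gives
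$$\Big\|\sum_jX_j\Big\|_F^2\le\Phi_s\sum_j(1+sr_j^2)^2\|X_j\|_F^2.$$
Consequently,
$$s|a|^2+\|\nabla a\|_F^2\le C\Phi_s\sum_j\psi_{j,s}^2(1+sr_j^2)^4.\tag{S.1}$$
Because $\psi_{j,s}\le s^{d/2}$, each summand has expectation at most $s^{d/2}\mathbb E(1+\chi_d^2)^4$.

Each function $\log(1+sr_j^2)$ is $\sqrt s$-Lipschitz in $w$, so $\log\Phi_s$ is $2\sqrt s$-Lipschitz. Let $\zeta$ be the function $1-\log(\Phi_s/m)$ clipped to $[0,1]$. It equals one on $\{\Phi_s\le m\}$, vanishes on $\{\Phi_s\ge em\}$, and satisfies $|\nabla\zeta|\le2\sqrt s$.

We have $\zeta\nabla^*a=\nabla^*(\zeta a)+\nabla\zeta\cdot a$. The divergence inequality for $\zeta a$ and (S.1) now give
$$\mathbb E(\zeta\nabla^*a)^2\le C\,\mathbb E\Big[\mathbf 1_{\{\Phi_s\le em\}}\big(s|a|^2+\|\nabla a\|_F^2\big)\Big]\le CmNs^{d/2}.\qquad∎$$

### A.4 Proof of Proposition A.1

Fix $\Lambda>0$ and $K\ge1$. Let $n\ge0$ be the least integer with $S:=2^n\ge K\Lambda$.

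Since $d\ge2$, we have $\Psi\ge r_j^{-2}$ for every $j$. Therefore
$$\mathbb E\big[\bar\psi_S\mathbf 1_{\{\Psi\le\Lambda\}}\big]\le\Pr(\chi_d^2\ge K)\le d/K.$$
It follows that $\Pr(\Psi\le\Lambda,\ \bar\psi_S>1/2)\le2d/K$.

Choose numbers $K_i>0$ and put $m_i=K_i\Lambda/2^i$ for $0\le i<n$. If $\bar\psi_S\le1/2$ and $\Phi_{2^i}\le m_i$ for all $i$, then
$$\frac12\le|\bar\psi_S-\bar\psi_1|\le\sum_{i<n}\int_{2^i}^{2^{i+1}}\mathbf 1_{\{\Phi_s\le m_i\}}\,|s\,\partial_s\bar\psi_s|\,\frac{ds}s.$$
Bound the $L^2$ norm of the right side by Minkowski's inequality and Lemma A.3. Use Lemma A.2 for the events $\{\Psi\le\Lambda,\ \Phi_{2^i}>m_i\}$. We obtain
$$\Pr(\Psi\le\Lambda)\le\frac{2d}K+C\sum_{i<n}K_i^{-1/4}+\frac{C\Lambda}N\Big(\sum_{i<n}K_i^{1/2}2^{i(d-2)/4}\Big)^2.$$

Set $K=\varepsilon^{-1/2}$. If $n=0$, the sums are empty. Otherwise $2^n<2K\Lambda$.

For $d\ge3$, take $K_i=K2^{(n-i)/4}$. Both sums are geometric, and the bound is at most $CK^{-1/4}+C(K\Lambda)^{d/2}/N$. Now choose $\Lambda=\varepsilon N^{2/d}$.

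For $d=2$, take $K_i=Kn^4$. The bound is at most $CK^{-1/4}+CK\Lambda n^6/N$. Choose $\Lambda=\varepsilon N/(\log2N)^6$, for which $n\le C\log2N$. ∎

## B Gradients of wide random networks

From here on, $T\le M^{O(1)}$, and constants may depend on the fixed parameters of the model.

We write $X\prec Y$, or $X=O_\prec(Y)$, if $\Pr(|X|>M^\epsilon Y)\le M^{-k}$ for all fixed $\epsilon,k>0$ and large $M$. Such bounds hold simultaneously over polynomially many indices. The variables whose expectations we take have polynomially bounded second moments, so the exceptional events contribute negligibly. We also use the standard fact that all $\|W^l\|\le C$ outside an event of exponentially small probability.

### B.1 A reference trajectory

Let $Z$ be standard Gaussian and put $\phi_l(a)=\mathbb E\phi(a+\sqrt{v_l}Z)$. Introduce an extra index $t=0$ by
$$h^0(0)=0,\qquad u^l(0)=W^lh^{l-1}(0)+b^l,\qquad h^l(0)=\phi_l(u^l(0)).$$
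Put $D^l(0)=\phi_l'(u^l(0))$, and $D^l(t)=\phi'(u^l(t))$ for $t\ge1$. For all $t\ge0$, define
$$\delta^L(t)=1,\qquad z^l(t)=(W^{l+1})^\top\delta^{l+1}(t),\qquad\delta^l(t)=D^l(t)\circ z^l(t),$$
where $\circ$ is the entrywise product.

Let $g(t)$ collect the blocks $\delta^l(t)h^{l-1}(t)^\top$ and $\delta^l(t)$. For $t\ge1$, this is $\nabla_\theta u^L(t)$. For any of these quantities, write $\Delta Y(t)=Y(t)-Y(0)$. Since $Q_j\mathbf 1=0$, we may replace the rows of $J_j$ in (2) by $\Delta g(t)$.

**Lemma B.1.** *For $s,t\ge0$, the quantities $\langle h^l(s),h^l(t)\rangle/M_l$ and $\langle\delta^l(s),\delta^l(t)\rangle$ are within $O_\prec(M^{-1/2})$ of $\hat q_t^l$ and $\tilde q_t^l$ when $s=t\ne0$, and of $\hat q_{st}^l$ and $\tilde q_{st}^l$ otherwise. Moreover, $\|z^l(t)\|_\infty\prec M^{-1/2}$. For distinct $s,t\ge1$,*
$$\langle\Delta D^l(s),\Delta D^l(t)\rangle\prec M^{1/2},\qquad\langle\Delta\delta^l(s),\Delta\delta^l(t)\rangle\prec M^{-1/2}.$$

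*Proof. Forward pass.* We use induction on $l$, with distinct $s,t\ge1$. Given the previous layer, the triples $(u_i^l(0),u_i^l(s),u_i^l(t))$ are i.i.d. centered Gaussian. Their covariance is within $O_\prec(M^{-1/2})$ of that of
$$(A,\ A+\sqrt{v_l}Z,\ A+\sqrt{v_l}Z'),$$
where $A\sim\mathcal N(0,q_{st}^l)$ and the standard Gaussians $Z,Z'$ are independent.

This limiting covariance is non-singular if $q_{st}^l>0$. If $q_{st}^l=0$, then $u^l(0)=0$ identically, and we delete the first coordinate. To see this, note that $\sigma_b=0$ in that case. For $l>1$, the function $\phi_{l-1}$ is not identically zero, which forces $q_{st}^{l-1}=0$ and $\phi_{l-1}(0)=0$. Induction then applies.

Near a non-singular covariance, the Gaussian mean of a measurable function of polynomial growth is Lipschitz in the covariance, as one sees by differentiating the density. Bernstein's inequality therefore gives the normalized inner products of the $h^l$, and of the $D^l$, up to $O_\prec(M^{-1/2})$.

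Averaging over $Z$ turns $\phi,\phi'$ into $\phi_l,\phi_l'$. Hence the pairs $(s,t)$, $(s,0)$ and $(0,0)$ have the same limit. This also proves the bound for $\Delta D^l$.

*Backward pass.* Fix $1\le l<L$ and an index set $\mathcal I\ni0$ of bounded size. Let $\Pi$ project onto the span of $\{h^l(t):t\in\mathcal I\}$. Let $\mathcal F$ be generated by the inputs, $W^{l+1}\Pi$, and all parameters other than $W^{l+1}$.

For $t\in\mathcal I$, the whole forward trajectory and $\delta^{l+1}(t)$ are $\mathcal F$-measurable. We can therefore write
$$z^l(t)=\Pi z^l(t)+(I-\Pi)\widetilde W^\top\delta^{l+1}(t),\tag{S.2}$$
where $\Pi z^l(t)$ is $\mathcal F$-measurable and $\widetilde W$ is a copy of $W^{l+1}$ independent of $\mathcal F$.

The vector $\Pi z^l(t)$ is the image of $(W^L)^\top$ under a matrix that is independent of $W^L$ and has bounded rank and norm $O_\prec(1)$. Thus $|\Pi z^l(t)|\prec M^{-1/2}$. Likewise, $|\Pi\widetilde W^\top\delta^{l+1}(t)|\prec M^{-1/2}$.

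It follows that $z^l(t)$ differs from $\widetilde W^\top\delta^{l+1}(t)$ by $O_\prec(M^{-1/2})$ in Euclidean norm. This proves the supremum bound. Bernstein's inequality, conditionally on $\mathcal F$, gives
$$\langle\delta^l(s),\delta^l(t)\rangle=\sigma_w^2\langle\delta^{l+1}(s),\delta^{l+1}(t)\rangle\frac{\langle D^l(s),D^l(t)\rangle}{M_l}+O_\prec(M^{-1/2}).$$
Backward induction proves the remaining claims. ∎

Summing over layers, we obtain for $s,t\ge1$
$$\langle\Delta g(s),\Delta g(t)\rangle=M\Theta\,\mathbf 1_{\{s=t\}}+O_\prec(\sqrt M).\tag{S.3}$$

The lemma also describes the outputs. Condition on the inputs and hidden parameters, outside an event of probability smaller than every inverse power of $M$. Any fixed number of the outputs $u^L(t)$, $t\ge1$, are then centered jointly Gaussian with covariance
$$v_LI+q_{st}^L\mathbf 1\mathbf 1^\top+o(1),\tag{S.4}$$
uniformly over the choice of samples. All density computations below use this conditioning.

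### B.2 Weighted sums of activations

**Lemma B.2.** *Let $Y=\Delta h^l$ or $Y=\Delta D^l$. Simultaneously for all weights $\omega_t\ge0$,*
$$\Big\|\sum_t\omega_tY(t)Y(t)^\top\Big\|\prec M\max_t\omega_t+\sum_t\omega_t.$$

*Proof.* We show that the matrix with columns $Y(t)$, $t\in S$, has norm $O_\prec(\sqrt M)$, simultaneously for all sets $S$ of size at most $M$. Splitting a larger set into pieces then bounds its squared norm by $O_\prec(M+|S|)$. The lemma follows by integrating over the level sets $S=\{t:\omega_t>x\}$.

We use [17, Theorem 1(i)]. If a centered Gaussian vector $X$ has covariance $\Sigma\preceq p\operatorname{diag}\Sigma$, then for non-negative measurable functions $f_t$,
$$\mathbb E\prod_tf_t(X_t)\le\prod_t\big(\mathbb Ef_t(X_t)^p\big)^{1/p}.\tag{S.5}$$

Proceed by induction on $l$. Condition on the preceding layers and on $u^l(0)$. The rows $(u_i^l(t))_t$ are then independent Gaussian vectors. By Lemma B.1, their entries have mean $u_i^l(0)+O_\prec(M^{-1/2})$ and variance $v_l+O_\prec(M^{-1/2})$.

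Gaussian averages of $\phi$ and $\phi'$ are Lipschitz in the mean and in the variance near $v_l$. Hence every entry of $Y$ has conditional mean $O_\prec(M^{-1/2})$. On $S$, these means form a matrix of Frobenius norm $O_\prec(\sqrt M)$.

The conditional covariance of a row is at most $\sigma_w^2/M_{l-1}$ times the Gram matrix of the $\Delta h^{l-1}(t)$. By induction, (S.5) applies on every $S$ with a common $p\prec1$. Each centered entry $\mathring Y_i(t)$ is sub-Gaussian with bounded constant, because $\phi$ is Lipschitz and $\phi'$ is bounded. Thus
$$\mathbb E\exp\Big(\sum_{t\in S}c_t\mathring Y_i(t)\Big)\le e^{Cp|c|^2}.$$

By independence of the rows, the bilinear form of the centered matrix at any two unit vectors has variance proxy $Cp$. A union bound over two $1/4$-nets and all sets $S$ involves $e^{O(M\log M)}$ events. It gives the norm bound $C\sqrt{pM\log M}$.

The same net argument covers the base case $l=0$, where the entries are independent Gaussians. ∎

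### B.3 Weighted sums of gradients

The weights in (2) depend on the same parameters and inputs as the gradients. The next lemma allows for this.

**Lemma B.3.** *Let $1\le\omega_*\le M^{O(1)}$. Suppose either that all $\omega_t=1$, or that $B\ge3$ is fixed and $\omega_t=\sigma_j^{-2}\mathbf 1_{\{\sigma_j^{-2}\le\omega_*\}}$ for $t\in\mathcal B_j$. Then*
$$\Big\|\sum_t\omega_t\Delta g(t)\Delta g(t)^\top\Big\|\le M^{o(1)}(T+M\omega_*).$$

*Proof.* In the first case, regard each sample as its own mini-batch. In both cases, the weights $\omega,\omega'$ of two different mini-batches satisfy
$$\mathbb E\omega\le C\log M,\qquad\mathbb E\omega\omega'\le C\log^2M.\tag{S.6}$$
In the second case this holds because $V_1$ and $(V_1,V_2)$ have bounded densities by (S.4), and $\min\{\omega_*,B|V|^{-2}\}$ has integral $O(\log M)$ over the unit ball in dimension $d\ge2$. In particular, $\sum_t\omega_t\le M^{o(1)}T$.

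*Reduction.* Use the seminorm $[Y]=\|\sum_t\omega_tY(t)Y(t)^\top\|^{1/2}$. The weight block of $\Delta g(t)$ is
$$\delta^l(t)\,\Delta h^{l-1}(t)^\top+\Delta\delta^l(t)\,h^{l-1}(0)^\top.$$
The Gram matrix of the first term is a Hadamard product. By Schur's inequality, its seminorm is at most $\max_t|\delta^l(t)|\,[\Delta h^{l-1}]$, which Lemma B.2 controls.

Since $|h^{l-1}(0)|^2\prec M$, the second term and the bias block are controlled once we prove
$$[\Delta\delta^l]^2\le M^{o(1)}(T/M+\omega_*).\tag{S.7}$$
We have $\Delta\delta^L=0$ and
$$\Delta\delta^l=D^l(0)\circ\big((W^{l+1})^\top\Delta\delta^{l+1}\big)+z^l(0)\circ\Delta D^l+r,\qquad r=\Delta D^l\circ\Delta z^l.$$
Backward induction handles the first term. Lemma B.2 and $\|z^l(0)\|_\infty\prec M^{-1/2}$ handle the second. It remains to bound $[r]$.

*The remainder.* Treat each position within a mini-batch separately. Given $\theta$, the matrices $\omega_tr(t)r(t)^\top$ at that position are i.i.d. across mini-batches. Their norms are at most $C\omega_*$ when all $\|W^k\|\le C$. Denote their conditional mean by $R$.

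For independent positive semidefinite $n\times n$ matrices of norm at most $b$, the matrix Chernoff bound [18, Theorem 5.1.1] gives
$$\mathbb E\Big\|\sum X_j\Big\|\le(e-1)\Big\|\sum\mathbb EX_j\Big\|+b\log n.$$
It therefore suffices to show $\|R\|\le M^{-1+o(1)}$.

For the diagonal, Lemma B.1 and (S.6) give $\mathbb E\max_iR_{ii}\le\mathbb E\,\omega\|r\|_\infty^2\le M^{-1+o(1)}$.

For the other entries, take $t,t'$ at the chosen position in $\mathcal B_1,\mathcal B_2$. Put $\xi=\Delta D^l(t)\circ\Delta D^l(t')$, $y=\Delta z^l(t)$ and $y'=\Delta z^l(t')$. Since the two mini-batches are independent given $\theta$,
$$\mathbb E\sum_{i\ne k}R_{ik}^2=\mathbb E\Big[\omega\omega'\sum_{i\ne k}\xi_i\xi_k\,y_iy_i'\,y_ky_k'\Big].\tag{S.8}$$

Apply (S.2) with $\mathcal I=\{0\}\cup\mathcal B_1\cup\mathcal B_2$. Then $\omega$, $\omega'$ and $\xi$ are $\mathcal F$-measurable. Conditionally, the pairs $(y_i,y_i')$ are jointly Gaussian with means $\nu_i\in\mathbb R^2$ and cross-covariances $(I-\Pi)_{ik}H$. Here $H$ is $\sigma_w^2/M_l$ times the Gram matrix of $\Delta\delta^{l+1}(t)$ and $\Delta\delta^{l+1}(t')$. Lemma B.1 and its proof give
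$$\sum_i|\nu_i|^2\prec M^{-1},\qquad\|H\|\prec M^{-1},\qquad H_{12}\prec M^{-3/2},\qquad\sum_i\xi_i\prec M^{1/2}.$$

The conditional mean of $y_iy_i'$ is $e_i=(1-\Pi_{ii})H_{12}+\nu_{i1}\nu_{i2}$. The entries of $\xi$ and the rank of $\Pi$ are bounded, so
$$\sum_{i\ne k}\xi_i\xi_ke_ie_k\le\Big(\sum_i\xi_ie_i\Big)^2\prec M^{-2}.$$
For $i\ne k$, Wick's formula gives
$$|\operatorname{Cov}(y_iy_i',y_ky_k'\mid\mathcal F)|\le C\big(\Pi_{ik}^2\|H\|^2+|\Pi_{ik}|\,\|H\|\,|\nu_i||\nu_k|\big).$$
These bounds also sum to $O_\prec(M^{-2})$.

By (S.6), the expectation (S.8) is at most $M^{-2+o(1)}$. Markov's inequality gives the required bound on $\|R\|$, and (S.7) follows. ∎

## C Eigenvalue statistics

### C.1 Proof of Theorem 3.2

By (S.4), the joint density of any fixed number of the $V_j$ converges uniformly to that of independent $\mathcal N(0,v_LI_d)$ vectors. Under this limit, as $x\downarrow0$,
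$$\Pr(\sigma_j^2\le x)\sim\frac{(Bx/2v_L)^{d/2}}{\Gamma(1+d/2)}.$$
Consider the points
$$\frac{N\,(B\sigma_j^2/2v_L)^{d/2}}{\Gamma(1+d/2)},\qquad j=1,\dots,N.\tag{S.9}$$
Any $k$ distinct points fall in given bounded intervals $I_1,\dots,I_k\subset(0,\infty)$ with probability $(1+o(1))N^{-k}\prod_i|I_i|$. All joint factorial moments therefore converge to those of the unit-rate Poisson process, and (S.9) converges to that process.

Fix $0<a<\min\{1/d,\tau/d\}$ and put $\omega_*=N^{2/d}M^{-a}$. Call a mini-batch *heavy* if $\sigma_j^{-2}>\omega_*$, and *light* otherwise. There are $O_P(M^{ad/2})$ heavy mini-batches. With probability tending to one, they include those with the $k$ smallest variances, for any fixed $k$.

Since $ad/2<1/2$, summing the errors in (S.3) along rows shows that the vectors $\Delta g(t)$ in heavy mini-batches have Gram matrix $M\Theta(I+o_P(1))$ in operator norm. The non-zero eigenvalues of the heavy part of (2) are consequently
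$$(1+o_P(1))\,\frac{M\Theta}{T\sigma_j^2},$$
with $B-2$ eigenvalues for each heavy $j$. By (S.9), the largest of these, divided by $\Lambda_M=M^{\beta+o(1)}$, have the limit stated in (ii).

By Lemma B.3, the light part has norm at most $M^{o(1)}(1+M^{\beta-a})$. If $\beta>0$, this is $o_P(\Lambda_M)$, and Weyl's inequality proves (ii). For every $\beta$, the two estimates give the upper bound in (i).

When $\beta\le0$, it remains to prove $\lambda_{\max}\ge M^{-o(1)}$. By Lemma B.1, the centered features of each mini-batch have Gram matrix $M_{L-1}(v_LG/\sigma_w^2+o(1))$. Also, $\sigma_j\prec1$. Hence
$$\lambda_{\max}\ge\frac{\operatorname{tr}F_L}{M_{L-1}}\ge\frac cT\sum_j\sigma_j^{-2}\ge M^{-o(1)}.\qquad∎$$

### C.2 Proof of Theorem 3.3

For $T\asymp M$, Lemma B.3 gives
$$\Big\|\frac1T\sum_t\Delta g(t)\Delta g(t)^\top\Big\|\le M^{o(1)}.\tag{S.10}$$

**(i)** In both cases, the Jacobian of the normalization annihilates $\mathbf 1$ and has bounded norm. The claim follows from (S.10).

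**(ii)** Fix $n\ge2$ and choose $\lfloor B/n\rfloor$ disjoint groups of size $n$ in each mini-batch. By (S.4), a group has variance below $T^{-3/(n-1)}$ with probability $O(T^{-3/2})$. With probability tending to one, no group does.

For $B\ge n$, the groups cover at least half of each mini-batch. Hence $\sigma_j^2\ge T^{-3/(n-1)}/2$ for all $j$. Combine (2) with (S.10), and take $n$ arbitrarily large.

**(iii)** Extend the notation of (2) to all subsets $S$ of size $B$. Then
$$F_{\rm av}=\frac1{B\binom TB}\sum_S\frac{J_S^\top Q_SJ_S}{\sigma_S^2}\preceq\frac1T\sum_t\bar\omega_t\Delta g(t)\Delta g(t)^\top,$$
where $\bar\omega_t$ is the average of $\sigma_S^{-2}$ over the subsets containing $t$.

Suppose $B\ge4$. Let $n_t(r)$ count the other outputs within $2\sqrt B\,r$ of $u^L(t)$. By (S.4), its $k$-th factorial moment is at most $C_k(Tr)^k$. Thus $n_t(r)\prec1+Tr$.

A union bound shows that, with probability tending to one, every $\sigma_S$ exceeds $r_0=T^{-B/(B-1)-1/10}$. At most $n_t(r)^{B-1}$ subsets containing $t$ have $\sigma_S\le r$. Summing over dyadic $r\in[r_0,1]$ gives
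$$\max_t\bar\omega_t\le M^{o(1)}\Big(1+\sum_rr^{-2}(T^{-1}+r)^{B-1}\Big)\le M^{o(1)}\big(1+T^{1-B}r_0^{-2}\big).$$
For $B\ge4$, we have $T^{1-B}r_0^{-2}\le T^{-2/15}$. Now apply (S.10).

Suppose $B=3$. Let $X$ count the triples with $\sigma_S\le r=KT^{-3/2}$, for fixed $K$. By (S.4), $\mathbb EX\to cK^2$ for some $c>0$.

Disjoint pairs of triples contribute $(1+o(1))(\mathbb EX)^2$ to $\mathbb EX(X-1)$. Pairs sharing one or two samples contribute $O(T^5r^4+T^4r^3)=o(1)$. Chebyshev's inequality gives $\Pr(X=0)\le C/K^2+o(1)$.

By (S.3), one such triple yields $\|F_{\rm av}\|\ge c'MT^{-3}r^{-2}=c'M/K^2$. ∎

## D Other normalization rules

We prove Theorem 4.1. With the original rows $g(t)$ in $J_j$, the FIM is
$$F=\frac1T\sum_jJ_j^\top\mathcal R'(U_j)^\top\mathcal R'(U_j)J_j,$$
where $\mathcal R'$ is the Jacobian. By (S.4), each $U_j$ has a density, so null sets play no role.

**Case 1: $\mathcal R'\mathbf 1\ne0$ on a set of positive measure.** Choose $c>0$ and a set $\mathcal A$ of positive measure on which $|\mathcal R'\mathbf 1|\ge c$ and $\|\mathcal R'\|\le1/c$.

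Lemma B.1 gives $\langle g(t),g(0)\rangle=M\Theta_2+O_\prec(\sqrt M)$ for all $t\ge0$. Testing $F$ on $g(0)$ shows that, with probability tending to one,
$$\lambda_{\max}\ge c'M\,\frac{\#\{j:U_j\in\mathcal A\}}N.$$

Condition also on $a=u^L(0)$, which is bounded in probability. By Lemma B.1, any two distinct $U_j$ are within $o_P(1)$ in total variation of two independent $\mathcal N(a\mathbf 1,v_LI)$ vectors, uniformly over the pair.

By Chebyshev's inequality, the displayed fraction equals $\mathcal N(a\mathbf 1,v_LI)(\mathcal A)+o_P(1)$. This Gaussian measure is a positive continuous function of $a$. Therefore $\lambda_{\max}=\Omega_P(M)$.

**Case 2: $\mathcal R'\mathbf 1=0$ almost everywhere.** Since $\mathcal R\in W^{1,1}_{\rm loc}$, this is exactly the shift-invariant case. Up to null sets, $\mathcal R'(U)$ depends only on $V=GU$ and is homogeneous of degree $-1$. It does not vanish almost everywhere, so $\|\mathcal R'\|\ge c/|V|$ for $V$ in a cone of positive measure.

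By the computation in C.1, the number of $V_j$ in this cone with $|V_j|\le KN^{-1/d}$ converges to a Poisson variable of mean $c'K^d$. Such a mini-batch therefore exists with limiting probability arbitrarily close to one when $K$ is large.

Because $\mathcal R'\mathbf 1=0$, we may again use the rows $\Delta g(t)$. For this mini-batch, (S.3) gives
$$\lambda_{\max}\ge c''\,\frac{MN^{2/d}}{TK^2},$$
which is of the claimed order. ∎
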